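# An Uncertainty Principle for Logarithmic REM: Sharp Lower Bounds on Fluctuations above and at the Freezing Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the fluctuations of a logarithmic Random Energy Model (REM) can be reduced by changing its weight and its zero mode. Let the two-dimensional Gaussian Free Field be sampled along a line or a circle, with any deterministic weight and any Gaussian zero mode, at inverse temperature $\beta\le\beta_c=1$. If the Gibbs measure develops no atoms, the characteristic function of the free energy is asymptotically dominated in modulus by that of the Fyodorov–Bouchaud circular model. Its variance is therefore at least $\pi^2\beta^2/6$, and this is sharp. On a closed Lipschitz curve the bound holds with an explicit geometric correction. A slightly flattened circle violates the uncorrected bound and shows that the correction has the right order. For discrete models that obey an explicit matrix inequality and the hypotheses of Ding, Roy and Zeitouni, the limiting minimum has variance at least $\pi^2/3$. The proofs use the uncertainty principle and require no exact solution of the model.

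## 1. Introduction

The minimum of a logarithmically correlated Gaussian potential fluctuates on the scale of unity. One tail of its distribution is universal [1]. The rest depends on the region sampled, on the weight given to its points, and on the treatment of the constant (zero) mode. The same holds for the free energy $f=-\beta^{-1}\ln Z$ of the associated REM. It is natural to ask which laws these choices can produce.

The usual tool is the generating function
$$g_\beta(u)=\mathbb E\exp(-e^{\beta(u-f)})=\mathbb P(y>u),\qquad y=f+\beta^{-1}\ln\mathbf e ,$$
where $\mathbf e$ is an independent standard exponential variable. For the Gaussian Free Field (GFF) on the unit circle, Fyodorov and Bouchaud (FB) [2] found, up to a shift,
$$\mathbb E\,e^{isf}=\Gamma(1+i\beta s),\qquad \mathbb E\,e^{isy}=\Gamma(1+i\beta s)\,\Gamma(1+is/\beta),\qquad \beta\le1. \tag{1}$$
Freezing identifies $y$ at $\beta=1$ with the centred minimum, whose variance is then $\pi^2/3$.

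Fyodorov, Le Doussal and Rosso [3] treated the interval with edge charges and found different laws. They observed that the zero mode shifts the second cumulant, and that for a Gaussian weight the formal solution lacks too much variance to be a probability. They left open the control of the zero mode, the effect of general weights, and the extension to other curves.

The circular and interval formulas are now theorems about Gaussian multiplicative chaos [4, 5, 6]. For wide classes of fields the minimum converges to a randomly shifted Gumbel variable [7, 8]. Beyond the solvable cases there are perturbative expansions [9] and qualitative results such as smoothness of densities [10]. The only model-independent lower bound we know for the variance of the minimum is the $\pi^2/6$ supplied by the Gumbel variable.

Our aim is to show that (1) is extremal. For the GFF on a line or circle, whatever the weight and the Gaussian zero mode, we prove that in the limit of vanishing cutoff
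$$|\mathbb E\,e^{isf}|\le|\Gamma(1+i\beta s)|,$$
provided $\beta\le1$ and the Gibbs measure develops no atoms (Theorem 3). This follows from a general inequality for Gaussian REM (Theorem 1). For discrete models satisfying the matrix condition (4) below and the hypotheses of [8], the same method doubles $\pi^2/6$ to $\pi^2/3$ (Theorem 2). On other closed Lipschitz curves $\beta$ is replaced in the bound by $\kappa\beta$, where $\kappa\le1$ is a Möbius invariant of the curve. An example shows that such a loss cannot be avoided (Theorem 4).

The idea is to regard the law of the potential as the Wigner function of a quantum state. The Boltzmann weights then become $q$-commuting positive operators, and imaginary powers of their sum are unitary. This algebra, and its treatment by the quantum dilogarithm, are known from the screening charges of Liouville theory; see Teschner [11]. The construction of Gaussian states is also standard [12]. What we add is the passage from these operators to the ordinary random partition function, and the inequalities that result. They are nonlinear relatives of the Hersch–Payne–Schiffer inequalities for sums of reciprocal Steklov eigenvalues [13].

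## 2. Models and the uncertainty condition

Throughout, $A$ denotes a constant that may change from line to line.

### 2.1 continuum models

Let $\mathcal L$ be either the real line, with $z(x)=x$, or the boundary of a bounded Lipschitz Jordan domain, with a bi-Lipschitz parametrization $z:\mathbb R/\mathbb Z\to\mathcal L$. For a smooth compactly supported complex function $\xi$ of integral zero, put
$$\mathcal E(\xi)=-2\iint\ln|z(x)-z(x')|\,\overline{\xi(x)}\xi(x')\,dx\,dx',\qquad \Omega(\xi)=\iint\operatorname{sgn}(x-x')\,\overline{\xi(x)}\xi(x')\,dx\,dx'.$$
For a closed curve the integrals run over $[0,1]^2$.

A *GFF along $\mathcal L$* is any centred Gaussian generalized field $V$ with $\mathbb E|V(\xi)|^2=\mathcal E(\xi)$ for all such $\xi$. Nothing is assumed about test functions of nonzero integral. The zero mode is thus an arbitrary Gaussian variable, which may be correlated with the rest of the field.

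For a closed curve, let $D_+(u)$ and $D_-(u)$ be the Dirichlet integrals of the harmonic extensions of $u\in H^{1/2}(\mathcal L)$ to the interior and the exterior. Let $K<\infty$ be the least constant with $K^{-1}D_+\le D_-\le KD_+$, and set
$$\kappa=\frac{2\sqrt K}{1+K}. \tag{2}$$
Circles have $\kappa=1$, and we put $\kappa=1$ for the line. The following is proved in Appendix B.

**Lemma 1.** *For all $\xi$ as above,*
$$\mathcal E(\xi)\ge\pi\kappa\,|\Omega(\xi)|. \tag{3}$$

### 2.2 discrete models

Let $\Omega_{jl}=\operatorname{sgn}(j-l)$, $\theta>0$ and $W\ge0$. A Gaussian vector in $\mathbb R^N$, with covariance $C$ and any mean, satisfies the *uncertainty condition* $\mathrm U(\theta,W)$ if
$$\sum_{j,l}\bar\xi_j\,\big(C_{jl}+W\delta_{jl}+i\theta\,\Omega_{jl}\big)\,\xi_l\ge0\qquad\text{whenever }\xi\in\mathbb C^N,\ \sum_j\xi_j=0. \tag{4}$$
The condition is unchanged by deterministic weights and by the choice of zero mode. It remains true when $\theta$ is decreased.

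*Circulant matrices.* On zero-sum vectors in $\mathbb C^M$ we may replace $\Omega_{jl}$ by $\Omega_{jl}-2(j-l)/M$. This matrix is circulant, with eigenvalues $-i\cot(\pi k/M)$. If $C$ is circulant with eigenvalues $\lambda_k$, then (4) reads
$$\lambda_k+W\ge\theta\,|\cot(\pi k/M)|,\qquad 1\le k<M .$$
The circular matrix of [2, 3] has $C_{jj}=2\ln M$ and $C_{jl}=-2\ln|2\sin(\pi(j-l)/M)|$. Gauss's formula for the digamma function $\Psi$ gives
$$\lambda_k-\pi\cot(\pi k/M)=2\Psi(1)-2\Psi(1-k/M)>0 .$$
Since $\lambda_k=\lambda_{M-k}$, this matrix satisfies $\mathrm U(\pi,0)$. So do the two other periodic models of [3], for which $\lambda_k=M/\min(k,M-k)$ and $\lambda_k=\pi/\sin(\pi k/M)$.

*Points on a line.* Let $x_1<\dots<x_M$ have gaps at least $\epsilon$. Suppose that $C_{jl}=-2\ln|x_j-x_l|$ for $j\ne l$ and that $C_{jj}\ge2\ln(1/\epsilon)-A$. Apply (3) to combinations of symmetric bumps of radius $\epsilon/4$ centred at the $x_j$. Their mutual energies are $C_{jl}+O(|j-l|^{-2})$, and their self-energies are $2\ln(1/\epsilon)+O(1)$. The errors have bounded row sums, so $\mathrm U(\pi,W)$ holds with $W$ independent of $M$. This covers the Toeplitz matrix used for the interval in [3].

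## 3. From uncertainty to fluctuations

### 3.1 a deformed exponential

Fix $0<\theta\le\pi$. Put $\psi(x)=e^x$ if $\theta<\pi$, and $\psi(x)=(1+|x|)e^x$ if $\theta=\pi$. In both cases $\psi$ is increasing, $\psi(0)=1$, and
$$\frac{e^u}{1+|u|}\le\frac{\psi(x+u)}{\psi(x)}\le(1+|u|)e^u,\qquad \lim_{x\to-\infty}\frac{\psi(x+u)}{\psi(x)}=e^u. \tag{5}$$

In the generating function we shall replace $\exp(-e^u)$ by a function $F(u)$ adapted to $\theta$. It is constructed in Appendix A.

**Lemma 2.** *There are a smooth real function $F$ and a meromorphic function $\Lambda$ with the following properties.*

*(i) For $0<\delta<1$ the function $F_\delta(u)=e^{\delta u}F(u)$ is Schwartz, and $\int e^{zu}F(u)\,du=\Lambda(z)$ for $0<\operatorname{Re}z<1$. For real $t\neq0$,*
$$|\Lambda(it)|=|\Gamma(it)\,\Gamma(1+i\theta t/\pi)|. \tag{6}$$

*(ii) There are $c,\eta>0$ such that $1-F(u)\sim c\,\psi(u)$ as $u\to-\infty$ and, on all of $\mathbb R$,*
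$$|1-F|\le A\psi,\qquad |F|\le(1+\psi)^{-\eta}. \tag{7}$$

*(iii) Let $\delta_1,\delta_2>0$ and $\delta=\delta_1+\delta_2<1$. There is a Schwartz function $h$ such that, with $p=(x_1+x_2)/2$ and $r=x_1-x_2$,*
$$F_{\delta_1}(x_1)F_{\delta_2}(x_2)=\frac1{2\pi}\int e^{i\tau p}\,\Lambda(\delta-i\tau)\,h(r+\theta\tau)\,\overline{h(r-\theta\tau)}\,d\tau. \tag{8}$$
*Moreover $\sup|h|\to1$ as $\delta\to0$.*

For $x\in\mathbb R^N$ and real $t\ne0$ define
$$P_x(u)=\prod_{j}F(u+x_j),\qquad I_t(x)=\lim_{\delta\downarrow0}\int e^{(\delta+it)u}P_x(u)\,du .$$
We write $\mathbf 1=(1,\dots,1)$ and $D(x)=\sum_j\psi(x_j)$.

**Lemma 3.** *(a) The limit exists, is continuous in $x$, and obeys $I_t(x+a\mathbf 1)=e^{-ita}I_t(x)$. With $A_t$ independent of $N$,*
$$\Big|\int e^{(\delta+it)u}P_x(u)\,du\Big|\le A_t\,e^{-\delta\max_jx_j}\qquad(0<\delta\le\eta/2). \tag{9}$$
*In particular $|I_t|\le A_t$.*

*(b) Let $n$ be a standard Gaussian vector and fix $W\geq0$. As $\max_jx_j\to-\infty$,*
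$$\mathbb E\,I_t(x+\sqrt W\,n)-\Gamma(it)\big(c\,e^{W/2}D(x)\big)^{-it}\longrightarrow0 .$$
*The convergence is uniform in $N$ and for $D(x)$ in compact subsets of $(0,\infty)$.*

*Proof.* By (5), (7) and the inequality $\prod(1+\psi_j)\ge1+\sum\psi_j$,
$$|1-P_x(u)|\le A\,D(x)(1+|u|)e^u,\qquad |P_x(u)|\le\Big(1+\frac{D(x)e^u}{1+|u|}\Big)^{-\eta}. \tag{10}$$
The integral in (9) equals
$$\int e^{(\delta+it)u}\big(P_x(u)-1_{u<0}\big)\,du+\frac1{\delta+it}.$$
This gives existence and continuity, and also a uniform bound when $D(x)=1$. Shifting $x$ by $a\mathbf 1$ multiplies the integral by $e^{-(\delta+it)a}$. The shift that makes $D=1$ has $a\le-\max_jx_j$, and (9) follows.

For (b), take a sequence with $\max_jx_j\to-\infty$ and $D(x)\to D\in(0,\infty)$. Then $P_x(u)\to\exp(-cDe^u)$. By (10) and dominated convergence, $I_t(x)\to\Gamma(it)(cD)^{-it}$.

Now let $x'=x+\sqrt Wn$. By (5), $\mathbb E D(x')\to e^{W/2}D$, and
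$$\sum_j\mathbb E\,\psi(x_j')^2\le A\,D(x)\max_j\psi(x_j)\to0 .$$
Hence $D(x')\to e^{W/2}D$ and $\max_jx'_j\to-\infty$ in probability. Since $I_t$ is bounded, (b) follows. ∎

### 3.2 an exact inequality at finite size

**Proposition.** *If $X$ satisfies $\mathrm U(\theta,0)$ with $0<\theta\le\pi$, then for real $t\ne0$*
$$|\mathbb E\,I_t(X)|\le|\Lambda(it)|. \tag{11}$$

*Proof.* In Steps 1 to 3 we assume that $C+i\theta\Omega\ge0$ on all of $\mathbb C^N$. Step 4 removes this assumption.

*Step 1: the quantum state.* Let $\chi(\xi)=\mathbb E\,e^{i\xi\cdot X}$ for $\xi\in\mathbb R^N$. The kernel
$$\chi(\xi'-\xi)\,e^{i\theta\,\xi\cdot\Omega\xi'}=\overline{\chi(\xi)}\,\chi(\xi')\,e^{\xi\cdot(C+i\theta\Omega)\xi'}$$
is continuous, and it is positive semidefinite by the Schur product theorem. It is therefore the Gram kernel $\langle e_\xi,e_{\xi'}\rangle$ of unit vectors spanning a Hilbert space. The maps $T(\xi)e_{\xi'}=e^{-i\theta\xi\cdot\Omega\xi'}e_{\xi+\xi'}$ preserve this kernel. They extend to a strongly continuous family of unitaries with
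$$T(\xi)T(\xi')=e^{-i\theta\,\xi\cdot\Omega\xi'}\,T(\xi+\xi'). \tag{12}$$

If $\phi(x)=\int e^{i\xi\cdot x}\nu(d\xi)$ for a finite complex measure $\nu$, put $\operatorname{Op}(\phi)=\int T(\xi)\,\nu(d\xi)$. Since $T(\zeta/2)T(\xi)T(\zeta/2)=T(\xi+\zeta)$,
$$\mathbb E\big[e^{i\zeta\cdot X}\phi(X)\big]=\langle e_{-\zeta/2},\operatorname{Op}(\phi)\,e_{\zeta/2}\rangle\qquad(\zeta\in\mathbb R^N). \tag{13}$$
If $\phi$ is a function of a single linear form in $x$, Stone's theorem shows that $\operatorname{Op}(\phi)$ is that same function of a self-adjoint operator. In that case $\|\operatorname{Op}(\phi)\|\le\sup|\phi|$.

*Step 2: merging two neighbouring sites.* Let $\ell=(1,-1,0,\dots,0)$, so that $r=\ell\cdot x$. We have $\ell\cdot\Omega\xi=-\tau$, where $\tau=\xi_1+\xi_2$. By (12),
$$T(a\ell)\,T(\xi)\,T(a'\ell)=e^{i\theta(a-a')\tau}\,T(\xi+(a+a')\ell).$$
Let $H=\operatorname{Op}(h(r))$. Integrating against the Fourier transforms of $h$ and $\bar h$ gives
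$$H\,T(\xi)\,H^*=\operatorname{Op}\big(h(r+\theta\tau)\,\overline{h(r-\theta\tau)}\,e^{i\xi\cdot x}\big).$$
Take $\xi_1=\xi_2=\tau/2$, and compare with (8) and Lemma 2(i). For every Schwartz function $\phi(x_3,\dots,x_N)$ and every real $u$ we obtain
$$\operatorname{Op}\big(F_{\delta_1}(u+x_1)F_{\delta_2}(u+x_2)\,\phi\big)=H\operatorname{Op}\big(F_{\delta_1+\delta_2}(u+p)\,\phi\big)H^* .$$

The operators $T(\tau/2,\tau/2,\xi_3,\dots,\xi_N)$ satisfy (12) in dimension $N-1$, so the operation can be repeated. After $N-1$ steps, for $N\delta<1$,
$$\operatorname{Op}\Big(\prod_jF_\delta(u+x_j)\Big)=H_\delta\,F_{N\delta}(u+\hat p)\,H_\delta^* . \tag{14}$$
Here $\hat p$ is self-adjoint, neither $\hat p$ nor $H_\delta$ depends on $u$, and $\limsup_{\delta\to0}\|H_\delta\|\le1$.

*Step 3: Fourier transformation.* By (13), (14) and the spectral theorem,
$$\mathbb E\Big[e^{i\zeta\cdot X+\delta\sum_jX_j}\,e^{N\delta u}P_X(u)\Big]=\int F_{N\delta}(u+p)\,\mu(dp),$$
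where the complex measure $\mu$ has total variation at most $\|H_\delta\|^2$. Integrate against $e^{itu}du$. The right side is then bounded in modulus by $\|H_\delta\|^2|\Lambda(N\delta+it)|$. On the left, (9) and $\sum_jX_j\le N\max_jX_j$ allow us to let $\delta\to0$ under the expectation. Thus
$$\big|\mathbb E[e^{i\zeta\cdot X}I_t(X)]\big|\le|\Lambda(it)|\qquad\text{for all }\zeta\in\mathbb R^N. \tag{15}$$

*Step 4: the zero mode.* Assume only $\mathrm U(\theta,0)$. Since $I_t$ is bounded and continuous, we may add a small independent white noise and suppose that (4) is strict for $\xi\neq0$.

Put $X'=X+(G-X_1)\mathbf 1$, where $G$ is an independent Gaussian of variance $R$. The form (4) for $X'$ agrees with that for $X$ on zero-sum vectors. On $\mathbb C^N$ it depends on $R$ only through the term $R|\sum_j\xi_j|^2$. It is therefore positive on $\mathbb C^N$ for large $R$, and (15) applies to $X'$.

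Gaussian regression gives $X_1-G=a+\zeta\cdot X'+G'$, with $G'$ independent of $X'$. Since $I_t(X)=e^{-it(X_1-G)}I_t(X')$,
$$|\mathbb E I_t(X)|\le\big|\mathbb E[e^{-it\zeta\cdot X'}I_t(X')]\big|\le|\Lambda(it)| .\qquad∎$$

### 3.3 the thermodynamic limit

**Theorem 1.** *Fix $0<\theta\le\pi$ and $W\ge0$. Let $X^{(M)}$ be Gaussian vectors of any dimensions satisfying $\mathrm U(\theta,W)$, and let $Z_M=\sum_je^{X_j}$. Suppose that the largest Gibbs weight $\max_je^{X_j}/Z_M$ tends to zero in probability. Then for all real $t$*
$$\limsup_{M\to\infty}|\mathbb E\,Z_M^{it}|\le|\Gamma(1+i\theta t/\pi)|,\qquad\text{and}\qquad\liminf_{M\to\infty}\operatorname{Var}\ln Z_M\ge\frac{\theta^2}6 .$$

*Proof.* Since $\theta$ may be decreased and the bound is continuous in $\theta$, it suffices to treat $\theta<\pi$.

Let $x=X-(\ln Z_M)\mathbf 1$. Then $D(x)=1$, and $\max_jx_j\to-\infty$ in probability. For $n$ independent of $X$, Lemma 3 gives
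$$\mathbb E\,I_t(X+\sqrt Wn)=\mathbb E\big[Z_M^{-it}I_t(x+\sqrt Wn)\big]=\Gamma(it)(ce^{W/2})^{-it}\,\mathbb E Z_M^{-it}+o(1).$$
The vector $X+\sqrt Wn$ satisfies $\mathrm U(\theta,0)$, so the first claim follows from (11) and (6).

For the second claim, use
$$1-|\mathbb E\,e^{itY}|^2\le t^2\operatorname{Var}Y,\qquad |\Gamma(1+i\theta t/\pi)|^2=\frac{\theta t}{\sinh\theta t}=1-\frac{\theta^2t^2}6+O(t^4), \tag{16}$$
and let $t\to0$ after $M\to\infty$. ∎

The hypothesis on the Gibbs weights is needed. A single site with deterministic energy satisfies (4) and does not fluctuate.

## 4. Distribution of minima

We use the freezing theorem of Ding, Roy and Zeitouni. In our normalization it concerns centred Gaussian vectors $V\in\mathbb R^M$ with covariance $C$. With $d_{jl}=\max(|j-l|,1)$, its hypotheses are:

- **(A0)** $C_{jj}\le2\ln M+A$ and $\mathbb E(V_j-V_l)^2\le4\ln d_{jl}-|C_{jj}-C_{ll}|+A$.
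- **(A1)** $C_{jl}+2\ln(d_{jl}/M)$ is bounded when $j/M$ and $l/M$ stay in a compact subset of $(0,1)$.
- **(A2)** For fixed $j,l$, the quantity $C_{\lfloor xM\rfloor+j,\lfloor xM\rfloor+l}-2\ln M$ converges, locally uniformly in $x\in(0,1)$, to a continuous function of $x$ plus a function of $(j,l)$.
- **(A3)** $C_{\lfloor xM\rfloor,\lfloor x'M\rfloor}$ converges, locally uniformly for $x\ne x'$ in $(0,1)$, to a continuous function.

Under these hypotheses, Theorems 1.3 and 1.4 of [8] state that, in law,
$$V_{\min}+2\ln M-\tfrac32\ln\ln M\to y,\qquad \sum_j(V_j+2\ln M)\,e^{-V_j-2\ln M}\to D\in(0,\infty), \tag{17}$$
and that $\mathbb P(y>u)=\mathbb E\exp(-c'De^u)$ for a constant $c'>0$.

**Theorem 2.** *Suppose that $V$ satisfies (A0)–(A3), and $\mathrm U(\pi,W)$ with $W$ independent of $M$. Then the limiting minimum obeys*
$$|\mathbb E\,e^{isy}|\le|\Gamma(1+is)|^2\quad(s\in\mathbb R),\qquad\operatorname{Var}y\ge\frac{\pi^2}3 .$$

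*Proof.* Take $\theta=\pi$ and $X_j=-V_j-2\ln M$. By (17), $\max_jX_j\to-\infty$ in probability. Hence $D(X)=\sum_j(1+|X_j|)e^{X_j}$ converges in law to $D$. Lemma 3 gives
$$\mathbb E\,I_s(X+\sqrt Wn)\to\Gamma(is)\,\mathbb E(ce^{W/2}D)^{-is}.$$
By (11) and (6), $|\mathbb E D^{-is}|\le|\Gamma(1+is)|$. Since $\mathbb E\,e^{isy}=\Gamma(1+is)\,\mathbb E(c'D)^{-is}$, the first claim follows. The second follows as in (16). ∎

The circular and Toeplitz matrices of [3] satisfy all these hypotheses. So does any change of their zero mode that preserves (A0)–(A3).

The bound is the modulus of the FB expression (1) at $\beta=1$. Equality therefore holds whenever $D$ is distributed as a multiple of the mass of critical circular chaos. We neither use nor prove that identification for the discrete circular matrix. In the continuum setting of the next section, sharpness is unconditional.

## 5. High temperature phase and critical point for the GFF along a curve

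### 5.1 arbitrary weights

Let $V$ be a GFF along $\mathcal L$. Put $V_\epsilon=V*\rho_\epsilon$, where $\rho_\epsilon(x)=\epsilon^{-1}\rho(x/\epsilon)$ and $\rho$ is a smooth probability density supported in $[-1,1]$. For any deterministic, finite, nonzero, compactly supported measures $\sigma_\epsilon$, define
$$Z_\epsilon=\int e^{-\beta V_\epsilon}d\sigma_\epsilon,\qquad f_\epsilon=-\beta^{-1}\ln Z_\epsilon,\qquad m_\epsilon=Z_\epsilon^{-1}e^{-\beta V_\epsilon}\sigma_\epsilon .$$
We assume that the Gibbs measure does not condense:
$$\sup_xm_\epsilon([x,x+\epsilon])\to0\quad\text{in probability.} \tag{18}$$

This holds whenever $e^{-\beta V_\epsilon}\sigma_\epsilon$ converges in law to an almost surely nonzero, finite, atomless measure. It thus covers the usual subcritical chaos, and critical chaos on smooth curves [14, 15].

**Theorem 3.** *Let $\mathcal L$ be a line or a closed Lipschitz curve as in Section 2.1, let $0<\beta\le1$, and assume (18). Then for all real $s$*
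$$\limsup_{\epsilon\to0}|\mathbb E\,e^{isf_\epsilon}|\le|\Gamma(1+i\kappa\beta s)|,\qquad\text{and}\qquad\liminf_{\epsilon\to0}\operatorname{Var}f_\epsilon\ge\frac{\pi^2\kappa^2\beta^2}6 . \tag{19}$$

*Proof.* Fix $0<\delta<1$. Cut the parameter space into consecutive cells of equal length between $\delta\epsilon/2$ and $\delta\epsilon$. Let $J_1,\dots,J_N$ be the cells charged by $\sigma_\epsilon$, in order. Let $\rho_j$ be the $\sigma_\epsilon$-average of $\rho_\epsilon(x-\cdot)$ over $x\in J_j$, and put
$$X_j=\ln\sigma_\epsilon(J_j)-\beta V(\rho_j),\qquad Z'=\sum_je^{X_j}.$$
Jensen's inequality gives $e^{X_j}\le Z_\epsilon\,m_\epsilon(J_j)$, and so $Z'\le Z_\epsilon$.

*The two free energies are close.* The kernel $\ln|z(x)-z(x')|$ differs by a bounded function from the logarithm of the parameter distance. After mollification it is therefore $A/\epsilon$-Lipschitz in each variable.

Let $Y_1=-\beta V_\epsilon$, and let $Y_0$ be the step field equal to $-\beta V(\rho_j)$ on $J_j$. Their increment variances $d_k(x,x')=\mathbb E(Y_k(x)-Y_k(x'))^2$ differ by at most $A\delta$. Take independent copies of the two fields, put $Y_\tau=\sqrt\tau\,Y_1+\sqrt{1-\tau}\,Y_0$, and let $m^\tau$ be the corresponding Gibbs measure. Gaussian integration by parts gives
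$$\frac d{d\tau}\,\mathbb E\ln\int e^{Y_\tau}d\sigma_\epsilon=\frac14\,\mathbb E\iint(d_1-d_0)\,dm^\tau dm^\tau .$$
Together with $Z'\le Z_\epsilon$ this yields
$$\mathbb E\,|\ln Z_\epsilon-\ln Z'|\le A\delta. \tag{20}$$
In particular $Z_\epsilon/Z'$ is tight. By (18), $\max_je^{X_j}/Z'\to0$ in probability.

*The vector $X$ obeys the uncertainty condition.* On the line put $\varsigma=\operatorname{sgn}$. On a closed curve put $\varsigma(x)=2\lfloor x\rfloor+1$, and lift each $\rho_j$ to a neighbourhood of $J_j\subset[0,1)$ in $\mathbb R$. Define
$$\Omega'_{jl}=\iint\varsigma(x-x')\rho_j(x)\rho_l(x')\,dx\,dx' .$$
For zero-sum $\xi$ we have $\Omega(\sum_j\xi_j\rho_j)=\sum\bar\xi_j\Omega'_{jl}\xi_l$. In the closed case this holds because $\varsigma(x)-2x$ is periodic and the linear term does not contribute.

We have $\Omega'_{jl}=\Omega_{jl}$ unless the two cells are within distance $2\epsilon$. Each row and column of $\Omega'-\Omega$ thus has $O(1/\delta)$ nonzero entries, all bounded, so $\|\Omega'-\Omega\|\le A/\delta$. By Lemma 1, $X$ satisfies $\mathrm U(\pi\kappa\beta^2,A/\delta)$.

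Apply Theorem 1 with $t=-s/\beta$ and $\delta$ fixed. Then let $\delta\to0$, using (20). The variance bound follows from (16). ∎

### 5.2 circle, interval and Gaussian weight

The bound on the characteristic function passes to limits in law. It therefore also covers weights with unbounded support or edge singularities, whenever they are limits of truncations satisfying (18). For any limit $f$ of the centred free energies, the variable $y$ of the Introduction obeys
$$|\mathbb E\,e^{isy}|\le|\Gamma(1+i\kappa\beta s)\,\Gamma(1+is/\beta)|,\qquad\operatorname{Var}y\ge\frac{\pi^2}6\Big(\kappa^2\beta^2+\frac1{\beta^2}\Big). \tag{21}$$
By Fourier inversion, $f$ has a density that extends holomorphically to the strip $|\operatorname{Im}f|<\pi\kappa\beta/2$, however irregular the weight.

*Circle.* Here $\kappa=1$. Formula (1), proved in [4, 6], gives equality in (21) and in the first part of (19), for every $s$ and every $\beta\le1$. The bound is thus sharp. It also has the symmetry $\beta\to1/\beta$ found in [3] for the solvable models.

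*Interval.* Take the covariance $-2\ln|x-x'|$ used in [3], and any weights on $[0,1]$ satisfying (18). Let $\nu$ be the arcsine law of a slightly larger interval, of length $L<4$. Its potential $-2\int\ln|x-x'|\,\nu(dx')$ equals $2\ln(4/L)$ on that interval. Hence $G=V(\nu)$ has variance $2\ln(4/L)$ and is independent of $V-G$ there.

The proof of Theorem 3 uses the field only near the support of the weight, so it applies to $V-G$. Letting $L\to1$ gives
$$|\mathbb E\,e^{isf}|\le4^{-s^2}|\Gamma(1+i\beta s)| .$$
At $\beta=1$ it follows that $\operatorname{Var}y\ge\pi^2/3+4\ln2\approx6.06$. The uniform weight gives $4\pi^2/3-27/4\approx6.41$ [3]. No admissible weight lowers this value by as much as six per cent.

*Gaussian weight.* At $\beta=1$ the formal continuation of the Mehta integral in [3] gives $\operatorname{Var}y=\pi^2/6+1+\gamma_E\approx3.22$, where $\gamma_E$ is Euler's constant. This is below $\pi^2/3\approx3.29$. No Gaussian zero mode, even one correlated with the field, can reproduce that second cumulant.

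## 6. A curve with smaller fluctuations than the circle

One might hope to remove $\kappa$ from Theorem 3. This fails for curves arbitrarily close to the circle.

Let $\mathcal L_a$ be the curve $z(\varphi)=\exp(a\cos2\varphi+i\varphi)$. Fix the zero mode by $\int V\,d\varphi=0$. Take $\sigma_\epsilon=c_\epsilon\,d\varphi$, where $c_\epsilon$ are the constants that normalize the circular chaos at the given $\beta$.

**Theorem 4.** *Let $0<\beta\le1$ and $Q=\beta+1/\beta$. For small $a$ this model satisfies (18), $f_\epsilon$ converges in probability to a limit $f$, and*
$$\operatorname{Var}f=\frac{\pi^2\beta^2}6-\frac{a^2}{Q^2}+O(a^4),\qquad 1-\kappa^2=O(a^2).$$

The variance deficit allowed by (19), which is proportional to $1-\kappa^2$, thus has the correct order. At $\beta=1$ we get $\operatorname{Var}y=\pi^2/3-a^2/4+O(a^4)$.

*Proof.* The map $w\mapsto w\,e^{a\cos(2\arg w)}$ sends the unit circle to $\mathcal L_a$. It is $(1+O(a))$-quasiconformal, so it changes Dirichlet integrals by a factor $1+O(a)$. Hence $K=1+O(a)$ and $1-\kappa^2=O(a^2)$.

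Up to terms depending on one angle only,
$$-2\ln|z(\varphi)-z(\varphi')|=-2\ln\Big|2\sin\frac{\varphi-\varphi'}2\Big|+\Delta_a,$$
where
$$\Delta_a=-\ln\Big(1+\frac{\sinh^2[a\sin(\varphi+\varphi')\sin(\varphi-\varphi')]}{\sin^2[(\varphi-\varphi')/2]}\Big).$$
This function is smooth, and in every $C^k$ norm
$$\Delta_a=-a^2\big(1-\cos2(\varphi+\varphi')\big)\big(1+\cos(\varphi-\varphi')\big)+O(a^4). \tag{22}$$

Write $V=\sum_{k\ge1}k^{-1/2}(v_ke^{ik\varphi}+\bar v_ke^{-ik\varphi})$. For $a=0$ the $v_k$ are independent standard complex Gaussians. Let $n$ be the vector of their standardized real coordinates. For small $a$ its covariance is $1+R$, where $R$ has Hilbert–Schmidt norm $O(a^2)$.

The law of $V$ is then absolutely continuous with respect to the circular law. Its density has squared $L^2$ norm $\det(1-R^2)^{-1/2}$, and its component in the second Wiener chaos is $\frac12:\!n\cdot Rn\!:$. The density therefore equals
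$$1+\tfrac12:\!n\cdot Rn\!:+\,O(a^4)\qquad\text{in }L^2 .$$
By absolute continuity, (18) and the convergence of $Z_\epsilon$ carry over from the circle. The limit $Z$ is the same function of $V$ for all small $a$.

Since $Z$ is rotation invariant, we may average $R$ over rotations when integrating a function of $Z$ against the second chaos term. By (22), to order $a^2$ this average only lowers $\mathbb E|v_1|^2$ by $a^2/2$. Uniformly for small complex $s$,
$$\mathbb E_aZ^{-s/\beta}=\mathbb E_0Z^{-s/\beta}-\frac{a^2}2\,\mathbb E_0\big[(|v_1|^2-1)Z^{-s/\beta}\big]+O(a^4).$$
Let $\alpha$ be the first Fourier coefficient of the limiting Gibbs measure. Integration by parts in $v_1$ gives
$$\mathbb E_0\big[(|v_1|^2-1)Z^{-s/\beta}\big]=\mathbb E_0\big[\big(-s\beta+s(s+\beta)|\alpha|^2\big)Z^{-s/\beta}\big].$$

For the circular model with $\beta\le1$, Chhaibi and Najnudel [6, Theorem 2.1] show that $|\alpha|^2$ has law $\mathrm{Beta}(1,\beta^{-2})$ and that $(1-|\alpha|^2)Z$ is independent of $\alpha$. Consequently
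$$\mathbb E_0\big[|\alpha|^2Z^{-s/\beta}\big]=\frac\beta{Q+s}\,\mathbb E_0Z^{-s/\beta}.$$
Combining the last three formulas,
$$\frac{\mathbb E_a\,e^{sf}}{\mathbb E_0\,e^{sf}}=1+\frac{a^2}2\,\frac s{Q+s}+O(a^4).$$
Take logarithms and differentiate twice at $s=0$, using Cauchy's estimate for the remainder. Together with (1), this gives the stated variance. ∎

## 7. Conclusion

Among non-condensed models built from the GFF on a line or circle, the FB model has the smallest free energy fluctuations at every $\beta\le1$. No deterministic weight or Gaussian zero mode improves on it. The obstruction is the matrix inequality (4), which also bounds the fluctuations of the minimum under the hypotheses of [8]. Leaving the circle can reduce the fluctuations, but by no more than the invariant $\kappa$ permits.

We have not classified the cases of equality, and we have not found the best constant for a given noncircular curve. For such curves our results concern chaos with $\beta\le1$, and they apply to minima only where the frozen law is known to be $g_1$. It is also open whether an analogous bound holds for two-dimensional regions, where the ordering of sites used in (4) is absent.

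## Appendix A. The double sine function and the proof of Lemma 2

Write $\theta=\pi b^2$ with $0<b\le1$, and let $q=b+1/b$. Up to an elementary factor, the double sine function $S_b(x)$ is the ratio $G_b(q-x)/G_b(x)$ of the generalized Barnes functions of [3]. We use the following known facts; see [16] and [17, Appendix A], where $S_b=1/S_2(\cdot\,|\,b,b^{-1})$.

The function $S_b$ is meromorphic and real on the real axis. Its poles are at $-mb-m'/b$ for integers $m,m'\ge0$, and $2\pi xS_b(x)\to1$ as $x\to0$. It is jointly continuous in $(b,x)$ away from the poles. It satisfies
$$S_b(x+b^{\pm1})=2\sin(\pi b^{\pm1}x)\,S_b(x),\qquad S_b(x)S_b(q-x)=1. \tag{23}$$
Locally uniformly in $b>0$ and in real $x$,
$$|S_b(x+iv)|=e^{-\pi(q/2-x)|v|}(1+o(1))\qquad(v\to\pm\infty). \tag{24}$$
Finally, for $0<\operatorname{Re}\alpha<q/2$ and real $\lambda$ there is the beta integral ([18]; [17, eq. (2.34)])
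$$\int S_b(\alpha+iv)S_b(\alpha-iv)e^{2\pi i\lambda v}dv=S_b(2\alpha)\,S_b(\tfrac q2-\alpha+i\lambda)\,S_b(\tfrac q2-\alpha-i\lambda). \tag{25}$$

Define
$$\Lambda(z)=2\pi b\,S_b(bz),\qquad F(u)=\frac1{2\pi i}\int_{\operatorname{Re}z=\gamma}e^{-zu}\Lambda(z)\,dz\qquad(0<\gamma<1).$$
The function $\Lambda$ has residue $1$ at the origin and obeys $\Lambda(z+1)=2\sin(\theta z)\Lambda(z)$. By (24), it decays on the line $\operatorname{Re}z=\gamma$ at the exponential rate $(\pi+\theta)/2-\theta\gamma$. So $F$ is independent of $\gamma$, real on $\mathbb R$, and holomorphic for $|\operatorname{Im}u|<(\pi+\theta)/2$.

**Part (i).** The function $F$ and its derivatives are $O(e^{-\gamma u})$ on $\mathbb R$ for every $\gamma\in(0,1)$. Thus $F_\delta$ is Schwartz, and Fourier inversion gives its transform. From (23),
$$S_b(x)S_b(-x)=-\frac1{4\sin(\pi bx)\sin(\pi x/b)},\qquad\text{so}\qquad|\Lambda(it)|^2=\frac{\pi\theta}{\sinh\pi t\,\sinh\theta t}.$$
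This is (6).

**Part (ii).** Move the contour to the left, past $z=0$ and $z=-1$. The second pole is simple for $\theta<\pi$ and double for $\theta=\pi$. We obtain $1-F\sim c\psi$ at $-\infty$, with $c=1/(2\sin\theta)$ and $c=1/(2\pi)$ respectively. Given this and the decay at $+\infty$, (7) follows once we know that $|F|<1$ on $\mathbb R$.

First let $\theta<\pi$, and choose $\gamma\in(0,1)$ with $\theta(1+\gamma)<(\pi+\theta)/2$. The contours $\operatorname{Re}z=\pm\gamma$ show that $F$ is bounded for $|\operatorname{Im}u|\le\theta$, and that it tends to $1$ there as $\operatorname{Re}u\to-\infty$. The functional equation of $\Lambda$ gives, for real $u$,
$$F(u+i\theta)-F(u-i\theta)=-ie^uF(u).$$
Consider
$$\Phi(u)=F(u+i\theta/2)\,F(u-i\theta/2).$$
It is bounded and holomorphic for $|\operatorname{Im}u|\le\theta/2$. For real $u$,
$$\Phi(u)=|F(u+i\theta/2)|^2,\qquad\operatorname{Im}\Phi(u+i\theta/2)=-\tfrac12e^uF(u)^2\le0 .$$
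By the maximum principle, $\operatorname{Im}\Phi\le0$ in the upper half of the strip. The Cauchy–Riemann equations then give $\Phi'\le0$ on $\mathbb R$, so $\Phi\le\Phi(-\infty)=1$. Thus $|F|\le1$ on the lines $\operatorname{Im}u=\pm\theta/2$, and hence between them.

For $\theta=\pi$ the bound $|F|\le1$ in the open strip follows on letting $b\uparrow1$, by (24) and dominated convergence. In both cases $F$ is not constant, so $|F|<1$ on $\mathbb R$.

**Part (iii).** For $0<\operatorname{Re}z<1$, Parseval's formula and (25) give
$$\begin{aligned}\int e^{zp}F(p+\tfrac r2)F(p-\tfrac r2)\,dp&=\frac1{2\pi}\int\Lambda(\tfrac z2+iv)\Lambda(\tfrac z2-iv)e^{-ivr}dv\\&=\Lambda(z)\,S_b\Big(\frac{q-bz}2+\frac{ir}{2\pi b}\Big)S_b\Big(\frac{q-bz}2-\frac{ir}{2\pi b}\Big).\end{aligned}$$
Set $z=\delta-i\tau$, invert the Fourier transform, and multiply by $e^{(\delta_1-\delta_2)r/2}$. The result is (8), with
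$$h(r)=e^{(\delta_1-\delta_2)r/4}\,S_b\Big(\frac{q-b\delta}2+\frac{ir}{2\pi b}\Big).$$
By (24), uniformly in $\delta_1$ and $\delta_2$,
$$|h(r)|=e^{(\delta_1-\delta_2)r/4-\delta|r|/4}(1+o(1))\qquad(r\to\pm\infty).$$
Exponential decay persists in a thin strip around $\mathbb R$, so $h$ is Schwartz. On compact sets $|h|\to1$ as $\delta\to0$, because $|S_b(q/2+iv)|=1$ by (23). Hence $\sup|h|\to1$. ∎

## Appendix B. Proof of Lemma 1

On the line, with $\hat\xi(k)=\int e^{-ikx}\xi(x)\,dx$,
$$\mathcal E(\xi)=\int\frac{|\hat\xi(k)|^2}{|k|}\,dk,\qquad\pi|\Omega(\xi)|=\Big|\int\frac{|\hat\xi(k)|^2}k\,dk\Big| ,$$
and (3) is immediate.

For a closed curve write $\xi=u'$ and $\omega(v,u)=-i\oint\bar v\,du$. Then $|\Omega(\xi)|=2|\omega(u,u)|$. We work in the Hilbert space $H^{1/2}(\mathcal L)/\mathbb C$ with scalar product $D_+$. Write $D_-(v,u)=D_+(v,Bu)$, so that $K^{-1}\le B\le K$.

In a conformal coordinate for the interior,
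$$D_+(u)=2\pi\sum_k|k||u_k|^2,\qquad\omega(u,u)=2\pi\sum_kk|u_k|^2 .$$
Thus $\omega(v,u)=D_+(v,Ju)$ for a self-adjoint $J$ with $J^2=1$. The same argument in the exterior gives $(B^{-1}J)^2=1$, that is, $JBJ=B^{-1}$. It follows that
$$|\omega(u,u)|=|D_+(B^{1/4}u,JB^{1/4}u)|\le D_+(u,B^{1/2}u). \tag{26}$$

The potential $U=-\frac1{2\pi}\int\ln|\cdot-w|\,du(w)$ satisfies $-\Delta U=du$ and $\int_{\mathbb C}|\nabla U|^2=\mathcal E(\xi)/4\pi$. Pair it with the harmonic extension of $v$ to both sides of $\mathcal L$. The Cauchy–Schwarz inequality gives
$$|\omega(v,u)|^2\le\frac{\mathcal E(\xi)}{4\pi}\,D_+(v,(1+B)v).$$
Choose $v=(1+B)^{-1}Ju$ and use $JBJ=B^{-1}$ again. We obtain
$$\frac{\mathcal E(\xi)}{4\pi}\ge D_+\big(u,B(1+B)^{-1}u\big)\ge\frac\kappa2\,D_+(u,B^{1/2}u).$$
The last step holds because $\sqrt\lambda/(1+\lambda)\ge\kappa/2$ for $\lambda\in[K^{-1},K]$. Together with (26) this proves (3). ∎
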